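\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{caption,float}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\hc}{\widehat{c}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\begin{document}

\title{Monte Carlo wavelets at all scales: \\ optimal convergence of the coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo wavelets are known to be consistent at the level of truncated frame operators. We determine how fast the wavelet coefficients themselves converge. The error is the root mean square distance between empirical and continuous coefficients, at the $N$ sample points and over all scales, in the worst case over bounded kernels, sampling distributions and signals of Sobolev smoothness $\al$.
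First, we prove that, whatever the filters, no estimator can beat the rates $N^{-\al}$, $N^{-1/2}\log\log N$ and $N^{-1/2}$ for $\al<1/2$, $\al=1/2$ and $\al>1/2$, respectively. Monte Carlo wavelets with the classical regularization filters attain them.
Then, for arbitrary filters, we characterize each power rate slower than $N^{-1/2}$ by a H\"older condition. It follows that the hypotheses used for frame operators, namely Lipschitz continuity and a finite qualification $\nu$, guarantee the rate $N^{-\min\{\al/3,\,\nu/(4\nu+8)\}}$. An explicit family of filters shows that they guarantee nothing better.
\end{abstract}

\section{Introduction}

When a continuous frame is discretized, one would like the discrete atoms to stand in for the continuous ones.
Kereta, Vigogna, Naumova, Rosasco and De Vito \cite{MCW} built a continuous Parseval frame from a kernel and a family of spectral filters, and discretized it using $N$ random samples. They asked in what sense the resulting Monte Carlo wavelets approach the continuous ones.
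Their answer concerns frame operators. For Lipschitz filters of qualification $\nu$ and signals of smoothness $\al$, a truncated empirical frame operator reproduces the signal up to an error $N^{-\beta/(2\beta+2)}$, where $\beta=\min\{\al,\nu\}$.
This was extended to Besov signals and further filters in \cite{JFAA}. For the Tikhonov filter, nearly optimal reconstruction rates under symmetry or weighted sampling are given in \cite{LPW}.
A frame operator, however, does not determine its frame. Single wavelets can be compared by perturbation bounds such as those of \cite{RBD10,MCW}, but the resulting estimates are not summable over scales. We are not aware of any earlier bound, upper or lower, on the coefficient error over all scales.

We show how far the consistency theorem of \cite{MCW} can be strengthened in this direction.
First, the Parseval identity alone forces a lower bound, valid for all filters and all estimators, with an iterated logarithm at $\al=1/2$. The filters listed in \cite{MCW} attain it, with no truncation of scales and regardless of their qualification.
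Then, we find a necessary and sufficient condition on the filters for each power rate slower than $N^{-1/2}$. It yields the exact worst-case exponent under the hypotheses of \cite{MCW}, for finite $\nu$.
For instance, if $\al=\nu=1$, the reconstruction rate of \cite{MCW} is $N^{-1/4}$. Tikhonov coefficients converge like $N^{-1/2}$, whereas other filters satisfying the same hypotheses allow only $N^{-1/12}$.

The upper bounds adapt to vector-valued functions the method of Aleksandrov and Peller \cite{AP10} for H\"older functions of operators. The iterated logarithm comes from triangular truncation \cite{KP} over dyadic frequencies, as does the one found in \cite{AP11} for the absolute value of operators.
The lower bounds use the testing arguments of Le Cam and Assouad \cite{Tsy}. The idea that a modulus of continuity in Hellinger distance governs estimation rates goes back to Donoho and Liu \cite{DL}.

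Section \ref{sec:setting} recalls the construction, Section \ref{sec:error} defines the error, and Section \ref{sec:filters} describes the filters of interest.
Upper and lower bounds are proved in Sections \ref{sec:upper} and \ref{sec:lower}.
They are combined in Section \ref{sec:rates}, which contains our main results, Theorems \ref{thm:best}, \ref{thm:iff} and \ref{thm:worst}.
Auxiliary facts are collected at the end.

\begin{table}[H]
\caption*{Notation}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l l}
symbol & definition \\ \hline
$\|\cdot\|$ & Hilbert space norm, or operator norm \\
$[\varphi]_\theta$ & H\"older seminorm $\sup\|\varphi(x)-\varphi(y)\|/|x-y|^\theta$ \\
$\varphi(X)$ & the operator $u\mapsto(\varphi_j(X)u)_j$, for vector-valued $\varphi=(\varphi_j)_j$ \\
$d(\la,\mu)$ & $|\arcsin\sqrt\la-\arcsin\sqrt\mu|$, for $\la,\mu\in[0,1]$ \\
$X\lesssim Y$ & $X\le CY$, with $C$ depending only on $\al$, $\theta$ and the filters \\
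$X\asymp Y$ & $X\lesssim Y$ and $Y\lesssim X$ \\ \hline
\end{tabular}
\end{table}

\section{Setting} \label{sec:setting}

We work in the framework of \cite{MCW}, with the kernel bound normalized to one.
Thus $\xx$ is locally compact and second countable, $\rho$ is a Borel probability measure on $\xx$, and $K$ is a continuous positive semi-definite kernel with $K(x,x)\le1$. We write $\hh$ for its reproducing kernel Hilbert space and $K_x=K(\cdot,x)$.
Given independent samples $x_1,\dots,x_N\sim\rho$, let
$$
T=\int_\xx K_x\otimes K_x\,d\rho(x),\qquad \hT=\frac1N\sum_{i=1}^N K_{x_i}\otimes K_{x_i}.
$$
Both operators are positive, with trace at most one. Throughout, $N\ge64$ and $\al>0$. We do not require $\rho$ to have full support, although the measures giving the lower bounds of Theorems \ref{thm:best} and \ref{thm:worst} do.

A family of \emph{filters} is a sequence $G=(G_j)_{j\in\N}$ of bounded Borel functions $[0,1]\to[0,\infty)$ with $\sum_j\la G_j(\la)^2=1$ for $\la\in(0,1]$. Viewing $G(\la)$ as a vector in $\ell^2$, this reads
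\begin{equation} \label{eq:G}
\|G(\la)\|=\la^{-1/2}.
\end{equation}
The continuous wavelets and the Monte Carlo wavelets are
$$
\psi_{j,x}=G_j(T)K_x,\qquad \hpsi_{j,x_i}=G_j(\hT)K_{x_i}.
$$

\section{Coefficient error} \label{sec:error}

For a signal $f\in\hh$ and an array $c=(c_{j,i})$, set
$$
\LL(c,f)=\sum_{j\in\N}\frac1N\sum_{i=1}^N|c_{j,i}-\langle f,\psi_{j,x_i}\rangle|^2 .
$$
The Monte Carlo coefficients are $\hc_{j,i}=\langle f,\hpsi_{j,x_i}\rangle$. So $\LL(\hc,f)$ is the quadratic form commonly used to measure the perturbation of a frame \cite{Chr}.

Call $(\rho,f)$ \emph{$\al$-regular} if $f=T^\al h$ for some $h$ with $\|h\|\le1$. For fixed filters, define
$$
\EE_N(\al)=\sup_{\xx,K,f}\ \sup_\rho\ \big(\E\,\LL(\hc,f)\big)^{1/2},\qquad
\MM_N(\al)=\sup_{\xx,K,f}\ \inf_c\ \sup_\rho\ \big(\E\,\LL(c,f)\big)^{1/2},
$$
where $(\rho,f)$ is required to be $\al$-regular. The infimum runs over all \emph{estimators}, that is, measurable functions of the samples. An estimator may use $K$, $f$ and the filters, but not $\rho$. Since $\hc$ is one of them,
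$$
\MM_N(\al)\le\EE_N(\al).
$$
Both are worst-case quantities. The hardest model may change with $N$, and a particular kernel may enjoy a faster rate.

The answer will be expressed through the sequence
$$
r_N(\al)=\begin{cases}N^{-\al}&\al<1/2,\\ N^{-1/2}\log\log N&\al=1/2,\\ N^{-1/2}&\al>1/2,\end{cases}
$$
and the $\ell^2$-valued curves
$$
\Psi(\la)=\sqrt\la\,G(\la),\qquad \Theta_\al(\la)=\la^\al\Psi(\la),\qquad \la\in(0,1].
$$
The numbers $p_j(\la)=\la G_j(\la)^2$ form a probability distribution on the scales, and $\|\Psi(\la)-\Psi(\mu)\|$ is the Hellinger distance between two such distributions. We say that $\Theta_\al$ is \emph{$\theta$-H\"older} if
\begin{equation} \label{eq:holder}
\|\Theta_\al(\la)-\Theta_\al(\mu)\|\lesssim d(\la,\mu)^\theta,\qquad \la,\mu\in(0,1].
\end{equation}
Since $\|\Theta_\al(\la)\|=\la^\al$, taking $\mu=\la/2\to0$ shows that \eqref{eq:holder} forces $\theta\le2\al$.

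\section{Examples of spectral filters} \label{sec:filters}

Spectral functions with $0\le g_j\le g_{j+1}$ and $\la g_j(\la)\to1$ give filters through $G_0^2=g_0$ and $G_{j+1}^2=g_{j+1}-g_j$.
Write $F_j(\la)=\la g_j(\la)$. For $0<\nu<\infty$, we call the filters \emph{$\nu$-admissible} if
\begin{equation} \label{eq:adm}
F_j \text{ is $j$-Lipschitz on } [0,1],\qquad 1-F_j(\la)\lesssim(j\la)^{-\nu}\quad(j\ge1).
\end{equation}
These are the hypotheses of \cite[Theorem 4]{MCW}, with qualification $\nu$.

We call the filters \emph{smooth} if each $G_j$ is $C^2$ on $(0,1]$ and
\begin{equation} \label{eq:smooth}
\sum_j|G_j^{(r)}(\la)|^2\lesssim\la^{-1-2r},\qquad r=1,2 .
\end{equation}
By Lemma \ref{lem:smooth}, this includes the filters of \cite{MCW}, which we recall in Table \ref{tab:g}.

\begin{table}[H]
\caption{}\label{tab:g}
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l c c}
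method & $F_j(\la)$ & $G_{j+1}(\la)^2$ \\ \hline
(iterated) Tikhonov, $m\ge1$ & $1-(1+j\la)^{-m}$ & $m\int_j^{j+1}(1+s\la)^{-m-1}ds$ \\
Landweber, $0<\gamma<1$ & $1-(1-\gamma\la)^j$ & $\gamma(1-\gamma\la)^j$ \\
asymptotic regularization & $1-e^{-j\la}$ & $\int_j^{j+1}e^{-s\la}ds$ \\ \hline
\end{tabular}
\end{table}

Our extremal example moves energy back and forth between consecutive scales. Given $\nu$ and a small $\eta>0$, let
$$
R_j(\la)=1-(1+\eta j\la)^{-\nu},\qquad q_j=R_{j+1}-R_{j-1},\qquad \chi_j(\la)=j(1+\eta j\la)^{\nu+1},
$$
and define the \emph{oscillating filters} by
\begin{equation} \label{eq:osc}
F_j=R_j\quad(j\text{ even}),\qquad F_j=R_{j-1}+q_j\sin^2\chi_j\quad(j\text{ odd}).
\end{equation}
We fix $\eta=\eta(\nu)$ so that they are $\nu$-admissible (Lemma \ref{lem:osc}). The frame operators truncated at an even scale do not see the oscillation at all.

\section{Upper bounds} \label{sec:upper}

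We turn the random perturbation $\hT-T$ into a deterministic commutator. On the space of square integrable $\hh$-valued functions of the samples, let $A$ be the operator that applies $\hT$ pointwise. Let $J$ be the isometric embedding of $\hh$ as constant functions, and let $Z=AJ-JT$. Then $J^*AJ=T$ and, by independence,
\begin{equation} \label{eq:var}
\|Zu\|^2=\frac1N\Big(\int_\xx|u(x)|^2K(x,x)\,d\rho(x)-\|Tu\|^2\Big)\le\frac1N\langle(T-T^2)u,u\rangle .
\end{equation}
Since $\frac1N\sum_i|u(x_i)|^2=\|\hT^{1/2}u\|^2$, we have $\E\,\LL(\hc,f)=\|Wf\|^2$, where
$$
Wf=\big(A^{1/2}(G_j(A)J-JG_j(T))f\big)_{j\in\N}.
$$
By \eqref{eq:G} and $J^*AJ=T$, $W$ is a difference of two contractions, so $\|W\|\le2$. Our task is to bound $\|WT^\al\|$.

Let $P_k$ and $Q_k$ be the spectral projections of $A$ and $T$ on $I_k=(2^{-k-1},2^{-k}]$, $k\ge0$. Scalar operators act on sequences componentwise, and $W=\sum_kP_kW$. The blocks $J_{kl}=P_kJQ_l$ satisfy
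\begin{equation} \label{eq:block}
AJ_{kl}-J_{kl}T=P_kZQ_l,\qquad \|ZQ_l\|\le2^{-l/2}N^{-1/2}.
\end{equation}
If $v$ is a unit eigenvector of $T$ with eigenvalue $b>0$, and $\mu_v$ is the spectral measure of $A$ at $Jv$, then
\begin{equation} \label{eq:eig}
\|P_kWv\|^2=\int_{I_k}a\|G(a)-G(b)\|^2d\mu_v(a),\qquad \int(a-b)^2d\mu_v(a)\le\frac{b(1-b)}N .
\end{equation}

Set $n=\lfloor\log_2N\rfloor$. The interaction between distant frequencies can be controlled without any regularity of the filters.

\begin{prop}[Distant frequencies] \label{prop:far}
For every family of filters,
$$
\|WT^\al\|\lesssim r_N(\al)+\max_{l\le n,\ |k-l|\le1}2^{-l\al}\|P_kWQ_l\| .
$$
\end{prop}
\begin{proof}
Eigenvalues of $T$ not exceeding $2^{-n-1}$ contribute at most $2N^{-\al}$, so we only consider $l\le n$. For a fixed value of $k-l$, the blocks have orthogonal initial spaces and orthogonal ranges, and the norm of their sum is the largest of their norms. This accounts for $|k-l|\le1$.

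Let $|k-l|\ge2$. By \eqref{eq:block},
\begin{equation} \label{eq:solve}
J_{kl}=\begin{cases}(AJ_{kl}-P_kZQ_l)T^{-1}&k\ge l+2,\\ A^{-1}(J_{kl}T+P_kZQ_l)&k\le l-2,\end{cases}
\end{equation}
with the inverses taken on the ranges of $Q_l$ and $P_k$. In both cases the term containing $J_{kl}$ on the right has norm at most $\|J_{kl}\|/2$. Hence
$$
\|J_{kl}\|\le4N^{-1/2}\,2^{\min\{k,l\}-l/2}.
$$
Put $\epsilon_l=N^{-1/2}2^{l(1/2-\al)}$ and write
$$
P_kWQ_lT^\al=\Psi(A)J_{kl}T^\al-A^{1/2}J_{kl}G(T)T^\al .
$$
By \eqref{eq:G}, the second term has norm $\lesssim\epsilon_l2^{-|k-l|/2}$. If $k\le l-2$, the first has norm $\lesssim\epsilon_l2^{k-l}$. If $k\ge l+2$, then by \eqref{eq:solve} the first equals $-\Psi(A)P_kZQ_lT^{\al-1}$, up to an operator of norm $\lesssim\epsilon_l2^{l-k}$.
Summed along diagonals, all these remainders contribute $\lesssim\max_{l\le n}\epsilon_l\lesssim N^{-\min\{\al,1/2\}}$.

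Since $\|\Psi(\la)\|=1$, it remains to bound
$$
M=\sum_{l\le n}\sum_{k\ge l+2}P_kZQ_lT^{\al-1}.
$$
If $\al\ne1/2$, then $\|M\|\lesssim\sum_{l\le n}\epsilon_l\lesssim r_N(\al)$. If $\al=1/2$, merge the projections $P_k$ with $k\ge n+2$ into one. Then $M$ is an $(n+1)\times(n+1)$ block triangular truncation of $ZT^{-1/2}\sum_{l\le n}Q_l$, which has norm at most $N^{-1/2}$ by \eqref{eq:var}. Lemma \ref{lem:tri} gives $\|M\|\lesssim N^{-1/2}\log n$.
\end{proof}

\begin{prop}[Nearby frequencies] \label{prop:near}
Let $l\le n$ and $|k-l|\le1$.
\begin{enumerate}
\item[(a)] If the filters are smooth, then $2^{-l\al}\|P_kWQ_l\|\lesssim N^{-\min\{\al,1/2\}}$.
\item[(b)] If $\Theta_\al$ is $\theta$-H\"older, $0<\theta<1$, then $2^{-l\al}\|P_kWQ_l\|\lesssim N^{-\theta/2}$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $X$ and $Y$ be the restrictions of $2^lA$ and $2^lT$ to the ranges of $P_k$ and $Q_l$. Their spectra lie in $I=[1/4,\min\{2,2^l\}]$. Set $\varphi(x)=2^{-l/2}G(2^{-l}x)$ on $I$. Then
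$$
\|P_kWQ_l\|\le\sqrt2\,\|\varphi(X)J_{kl}-J_{kl}\varphi(Y)\|,\qquad \|XJ_{kl}-J_{kl}Y\|\le2^{l/2}N^{-1/2}.
$$
We apply Lemma \ref{lem:comm} to finitely many components of $\varphi$, and let their number grow.

(a) By \eqref{eq:G} and \eqref{eq:smooth}, $\varphi$, $\varphi'$ and $\varphi''$ are bounded uniformly in $l$. Taylor polynomials at the endpoints and a cutoff extend $\varphi$ to $\R$ with comparable bounds. Lemma \ref{lem:comm}(a) gives $\|P_kWQ_l\|\lesssim2^{l/2}N^{-1/2}$, and $2^l\le N$.

(b) Suppose first that $l\ge2$. On $I$ we have $d(2^{-l}x,2^{-l}y)\lesssim2^{-l/2}|x-y|$ and $\varphi(x)=2^{l\al}x^{-\al-1/2}\Theta_\al(2^{-l}x)$. Since $\theta\le2\al$,
$$
[\varphi]_\theta\lesssim2^{l(\al-\theta/2)}+1\lesssim2^{l(\al-\theta/2)}.
$$
Extend $\varphi$ by constants and apply Lemma \ref{lem:comm}(b).

If $l\le1$, the rank of $Q_l$ is at most three, so it suffices to bound $\|P_kWv\|$ for one eigenvector, with eigenvalue $b>1/4$. The identity $\sin^2s-\sin^2t=\sin(s-t)\sin(s+t)$ gives $|a-b|\ge\frac2\pi d(a,b)\sqrt{b(1-b)}$. By \eqref{eq:eig}, $\int d(a,b)^2d\mu_v(a)\lesssim1/N$; when $b=1$, this holds because $\mu_v$ is concentrated at $1$. On $(1/8,1]$, \eqref{eq:holder} gives $\|G(a)-G(b)\|\lesssim d(a,b)^\theta$. Now \eqref{eq:eig} and Jensen's inequality yield $\|P_kWv\|^2\lesssim N^{-\theta}$.
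\end{proof}

\section{Lower bounds} \label{sec:lower}

All our examples live on finite sets. For an estimator $c$, let $\bar c(x)$ be the average of the vectors $(c_{j,i})_j$ over the indices $i$ with $x_i=x$, or zero if there are none. Let $w(x)=(\langle f,\psi_{j,x}\rangle)_j$, and let $\widehat\rho$ be the empirical distribution. By convexity,
\begin{equation} \label{eq:avg}
\LL(c,f)\ge\sum_{x\in\xx}\widehat\rho(x)\|\bar c(x)-w(x)\|^2 .
\end{equation}
By Chebyshev's inequality,
\begin{equation} \label{eq:cheb}
\Pr\big(\widehat\rho(x)<\rho(x)/2\big)\le\frac4{N\rho(x)} .
\end{equation}

\begin{prop}[One frequency] \label{prop:two}
For every family of filters, we have $\MM_N(\al)\gtrsim N^{-\min\{\al,1/2\}}$, and
$$
\MM_N(\al)\gtrsim\|\Theta_\al(\la)-\Theta_\al(\mu)\|\qquad\text{whenever } d(\la,\mu)\le\tfrac12N^{-1/2}.
$$
\end{prop}
\begin{proof}
Let $32/N\le\la\le\mu\le1$ with $d(\la,\mu)\le\frac12N^{-1/2}$. Take $\xx=\{0,1\}$, $K(x,y)=xy$ and $f=\la^\al K_1$. Then $\hh=\C K_1$ and $T$ is multiplication by $\rho(1)$. Both choices $\rho(1)=\la$ and $\rho(1)=\mu$ are $\al$-regular, and $w(1)=\la^\al G(\rho(1))$.

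The squared Hellinger distance between the two measures is $2-2\cos d(\la,\mu)\le1/(4N)$. By Lemma \ref{lem:test}, under one of them
$$
\|\bar c(1)-w(1)\|\ge\tfrac12\la^\al\|G(\la)-G(\mu)\|
$$
with probability at least $1/4$. By \eqref{eq:cheb}, $\widehat\rho(1)\ge\la/2$ with probability at least $7/8$. So \eqref{eq:avg} and \eqref{eq:G} give
\begin{equation} \label{eq:two}
8\MM_N(\al)\ge\la^{\al+1/2}\|G(\la)-G(\mu)\|\ge\la^{\al}\big(1-\sqrt{\la/\mu}\big).
\end{equation}
Choosing $d(\la,\mu)=\frac12N^{-1/2}$, and $\la=32/N$ or $\la=1/2$, proves the first claim.

For $\la,\mu$ as above we have $\mu\le4\la$, and therefore
$$
\|\Theta_\al(\la)-\Theta_\al(\mu)\|\le\la^{\al+1/2}\|G(\la)-G(\mu)\|+\frac{\mu^{\al+1/2}-\la^{\al+1/2}}{\sqrt\mu}\lesssim\MM_N(\al)
$$
by \eqref{eq:two}. If instead $\la<32/N$, then $\mu\lesssim1/N$, and both $\Theta_\al(\la)$ and $\Theta_\al(\mu)$ have norm $\lesssim N^{-\al}\lesssim\MM_N(\al)$.
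\end{proof}

At the critical smoothness, the errors made at different frequencies can be aligned. The only property of the filters that we use is \eqref{eq:G}.

\begin{prop}[Critical smoothness] \label{prop:crit}
For every family of filters,
$$
\MM_N(1/2)\gtrsim N^{-1/2}\log\log N .
$$
\end{prop}
\begin{proof}
By Proposition \ref{prop:two}, we may assume that $N$ is large.

\emph{The model.} For $k=1,\dots,n$ let
$$
m_k=2\cdot4^k,\qquad a_k=\frac1{2nm_k},\qquad b_k=2a_k .
$$
In this proof $n$ is the largest integer with $a_n\ge N^{-1/8}$, so $n\asymp\log N$. Each term of $b_1,a_1,b_2,\dots,a_n$ is half of the preceding one.

Let $U$ and $h$ be given by Lemma \ref{lem:tri}(b). Take orthonormal vectors $u_l$ and $e_{k,r}$, where $k,l\le n$ and $r\le m_k$. Let $\xx$ be the set of triples $x=(k,r,\varepsilon)$ with $\varepsilon=\pm1$, and let $K$ be the Gram kernel of the vectors
$$
K_x=\frac{\varepsilon}{\sqrt2}\,e_{k,r}+\sum_l\sqrt{nb_l}\,U_{kl}u_l,\qquad \|K_x\|^2\le\frac12+\frac18 .
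$$
We identify $\hh$ with their span. For a choice of signs $\sigma=(\sigma_{k,r})$, define the probability measure
$$
\rho_\sigma(k,r,\varepsilon)=a_k(1+\varepsilon\sigma_{k,r}t_k),\qquad t_k=\frac1{4\sqrt{Na_k}}\le\frac12,
$$
with integral operator $T_\sigma$. For $\sigma=0$, the operator $T_0$ is diagonal, with $T_0e_{k,r}=a_ke_{k,r}$ and $T_0u_l=b_lu_l$.
Let $f=\sum_l\sqrt{b_l}\,h_lu_l$. Since $T_\sigma\ge T_0/2$, each pair $(\rho_\sigma,f/\sqrt2)$ is $\frac12$-regular. The factor $\sqrt2$ only affects constants, so we work with $f$.

Put $e_k^\sigma=m_k^{-1/2}\sum_r\sigma_{k,r}e_{k,r}$ and $z_{kl}=\sqrt{b_l}\,U_{kl}/(4\sqrt N)$. A direct computation gives
$$
T_\sigma u_l=b_lu_l+\sum_kz_{kl}e_k^\sigma,\qquad T_\sigma e_k^\sigma=a_ke_k^\sigma+\sum_lz_{kl}u_l .
$$
Thus the span of the $u_l$ and $e_k^\sigma$ is invariant, and the matrix of $T_\sigma$ on it does not depend on $\sigma$. Consequently there are vectors $y_k\in\ell^2$, independent of $\sigma$, such that
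\begin{equation} \label{eq:signs}
\big(\langle G_j(T_\sigma)f,e_{k,r}\rangle\big)_j=\sigma_{k,r}\,y_k/\sqrt{m_k}.
\end{equation}

\emph{The size of $y$.} That matrix is $D+V$, where $D$ is diagonal with gaps at least $a_n$, and $\|V\|\le N^{-1/2}/4$. Its eigenvalues $\tilde a_k,\tilde b_l$ are within $\|V\|$ of $a_k,b_l$. Write each eigenprojection as a resolvent integral over a circle of radius $a_n/2$, and expand to first order in $V$. The remainder has norm $O(N^{-1}a_n^{-2})$. Summing over the $2n$ eigenprojections and using \eqref{eq:G}, we get
$$
4\sqrt{Na_k}\,y_k=\sum_l\frac{b_l\sqrt{a_k}\,\big(G(\tilde a_k)-G(\tilde b_l)\big)}{a_k-b_l}\,U_{kl}h_l+O\big(nN^{-1/2}a_n^{-5/2}\big).
$$
As a sequence in $k$, the last term has $\ell^2$ norm $O(N^{-1/2}a_n^{-4})=O(1)$, because $n\le1/a_n$. Next, $a_k/b_l=4^{l-k}/2$, so by \eqref{eq:G} the fraction equals
$$
-\sqrt{a_k}\,G(\tilde a_k)\,\mathbf 1_{l\le k}+O(2^{-|k-l|}).
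$$
The sequence $(\sum_l2^{-|k-l|}|h_l|)_k$ has norm at most $3$, and $\sqrt{a_k}\|G(\tilde a_k)\|\ge1/2$. Hence, for large $N$,
\begin{equation} \label{eq:y}
4\Big(N\sum_ka_k\|y_k\|^2\Big)^{1/2}\ge\frac12\Big(\sum_k\Big|\sum_{l\le k}U_{kl}h_l\Big|^2\Big)^{1/2}-O(1)\gtrsim\log n .
\end{equation}

\emph{Testing the signs.} By \eqref{eq:signs}, under $\rho_\sigma$ we have
$$
w(k,r,1)-w(k,r,-1)=\sqrt2\,\sigma_{k,r}\,y_k/\sqrt{m_k}.
$$
Given an estimator, let $\widehat\sigma_{k,r}$ be a sign that brings the right-hand side closest to $\bar c(k,r,1)-\bar c(k,r,-1)$. If $\widehat\sigma_{k,r}\ne\sigma_{k,r}$, then
$$
\sum_{\varepsilon=\pm1}\|\bar c(k,r,\varepsilon)-w(k,r,\varepsilon)\|^2\ge\|y_k\|^2/m_k .
$$
Flipping $\sigma_{k,r}$ moves $\rho_\sigma$ by a squared Hellinger distance
$$
2a_k\big(\sqrt{1+t_k}-\sqrt{1-t_k}\big)^2\le4a_kt_k^2=\frac1{4N}.
$$
Draw $\sigma$ uniformly at random. By Lemma \ref{lem:test}, $\widehat\sigma_{k,r}\ne\sigma_{k,r}$ with probability at least $1/4$. By \eqref{eq:cheb}, $\widehat\rho(k,r,\pm1)\ge a_k/4$ for both signs, except with probability $16/(Na_n)\le1/8$. So, by \eqref{eq:avg}, the average of $\E\,\LL(c,f)$ over $\sigma$ is at least
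$$
\frac18\sum_k\sum_{r\le m_k}\frac{a_k}4\,\frac{\|y_k\|^2}{m_k}=\frac1{32}\sum_ka_k\|y_k\|^2 .
$$
The claim follows from \eqref{eq:y}.
\end{proof}

\section{Optimal rates} \label{sec:rates}

We begin with the best rate that any choice of filters can deliver.

\begin{thm} \label{thm:best}
Let $\al>0$. For every family of filters, $\MM_N(\al)\gtrsim r_N(\al)$. If the filters are smooth, and in particular for those in Table \ref{tab:g},
$$
\EE_N(\al)\asymp\MM_N(\al)\asymp r_N(\al).
$$
\end{thm}
\begin{proof}
Combine Propositions \ref{prop:two} and \ref{prop:crit} with Propositions \ref{prop:far} and \ref{prop:near}(a).
\end{proof}

For smooth filters the wavelets also converge in $L^2(\rho)$, at all scales simultaneously. Indeed, \eqref{eq:smooth} gives
$$
\sqrt a\,\|G(a)-G(b)\|\lesssim|1-\sqrt{a/b}\,|\le|a-b|/b .
$$
So \eqref{eq:eig} and $\|W\|\le2$ yield $\|Wv\|^2\lesssim\min\{1,1/(Nb)\}$. Summing over the eigenpairs $(\la_k,v_k)$ of $T$,
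$$
\E\sum_{j\in\N}\frac1N\sum_{i=1}^N\|\hpsi_{j,x_i}-\psi_{j,x_i}\|_{L^2(\rho)}^2=\sum_k\la_k\|Wv_k\|^2\lesssim\sum_k\min\Big\{\la_k,\frac1N\Big\}\longrightarrow0 .
$$

For arbitrary filters, the power rates can be read off the curve $\Theta_\al$.

\begin{thm} \label{thm:iff}
Let $\al>0$ and $0<\theta<1$. For every family of filters, the following are equivalent:
\begin{enumerate}
\item[(i)] $\EE_N(\al)=O(N^{-\theta/2})$;
\item[(ii)] $\MM_N(\al)=O(N^{-\theta/2})$;
\item[(iii)] $\Theta_\al$ is $\theta$-H\"older, in the sense of \eqref{eq:holder}.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (i) implies (ii). Assume (ii). If $0<d(\la,\mu)\le1/16$, apply Proposition \ref{prop:two} with $N=\lfloor1/(4d(\la,\mu)^2)\rfloor$ to get \eqref{eq:holder}. For larger distances use $\|\Theta_\al\|\le1$.
Finally, (iii) implies $\theta\le2\al$, hence $r_N(\al)\lesssim N^{-\theta/2}$. Then (i) follows from Propositions \ref{prop:far} and \ref{prop:near}(b).
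\end{proof}

The restriction $\theta<1$ is needed. For smooth filters $\Theta_{1/2}$ satisfies \eqref{eq:holder} with $\theta=1$, yet the rate $N^{-1/2}$ fails by Theorem \ref{thm:best}.

We can now say exactly what the hypotheses of \cite{MCW} imply for the coefficients.

\begin{thm} \label{thm:worst}
Let $\al>0$ and $0<\nu<\infty$. For all $\nu$-admissible filters,
$$
\EE_N(\al)\lesssim N^{-\min\left\{\frac\al3,\,\frac\nu{4\nu+8}\right\}} .
$$
For the oscillating filters \eqref{eq:osc}, which are $\nu$-admissible and do not depend on $\al$ or $N$, both $\EE_N(\al)$ and $\MM_N(\al)$ are of exactly this order.
\end{thm}
\begin{proof}
\emph{Upper bound.} We verify \eqref{eq:holder} with $\theta=\min\{2\al/3,\nu/(2\nu+4)\}$. Let $\la<\mu$ and $d=d(\la,\mu)$. If $\mu>4\la$, then $\|\Theta_\al(\la)-\Theta_\al(\mu)\|\le2\mu^\al\lesssim d^{2\al}\lesssim d^\theta$.

Let $\mu\le4\la$. By \eqref{eq:adm}, $p_0=0$ and $p_j=F_j-F_{j-1}$ is $2j$-Lipschitz. For every integer $\tau\ge1$, splitting the sum at $\tau$ gives
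$$
\|\Psi(\la)-\Psi(\mu)\|^2\le\sum_j|p_j(\la)-p_j(\mu)|\lesssim\tau^2(\mu-\la)+(\tau\la)^{-\nu}.
$$
Put $s=(\mu-\la)/\la^2\le4\la^{-3/2}d$. When $s\le1$, choose $\tau=\lceil\la^{-1}s^{-1/(\nu+2)}\rceil$. In all cases we obtain
$$
\|\Psi(\la)-\Psi(\mu)\|\lesssim\min\{1,s\}^{\nu/(2\nu+4)}\le s^\theta .
$$
Therefore
$$
\|\Theta_\al(\la)-\Theta_\al(\mu)\|\lesssim\la^{\al-3\theta/2}d^\theta+(\mu^\al-\la^\al)\lesssim d^\theta+d^{\min\{2\al,1\}}\lesssim d^\theta,
$$
and Theorem \ref{thm:iff} applies.

\emph{Lower bound.} We use twice the following inequality, valid for unit vectors $u,u'$ and $s,s'\ge0$:
\begin{equation} \label{eq:polar}
\|su-s'u'\|^2\ge ss'\|u-u'\|^2 .
\end{equation}
Fix $b\in[1/(4N),1/4]$. Let $\ell=\frac12\sqrt{b/N}\le b$ and $I=[b,b+\ell]$. The $d$-diameter of $I$ is at most $\frac12N^{-1/2}$.

For odd $j$, the components $j$ and $j+1$ of $\Psi$ form the vector $\sqrt{q_j}\,\omega_j$, where $\omega_j=(|\sin\chi_j|,|\cos\chi_j|)$. If $j\ge1/b$, then by \eqref{eq:q} and the definition of $\chi_j$,
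$$
q_j\asymp b(jb)^{-\nu-1},\qquad \chi_j'\asymp j^2(jb)^\nu\qquad\text{on } I .
$$
Take $\tau\ge1/b$ with $\tau^2(\tau b)^\nu\ell\ge C_0$. The constant $C_0=C_0(\nu)$ is chosen so that $\chi_j$ increases by at least $\pi$ on $I$, for all odd $j\ge\tau$.

Let $\la,\mu$ be independent and uniform on $I$. Since $\chi_j'$ varies by a bounded factor on $I$, the law of $\chi_j(\la)$ modulo $\pi$ has density $\gtrsim1$. Hence $\E\|\omega_j(\la)-\omega_j(\mu)\|^2\gtrsim1$, and \eqref{eq:polar} gives
$$
\E\|\Psi(\la)-\Psi(\mu)\|^2\gtrsim\sum_{j\ge\tau,\ j\text{ odd}}b(jb)^{-\nu-1}\gtrsim(\tau b)^{-\nu}.
$$
Pick a pair $\la,\mu$ that attains at least this mean. By \eqref{eq:polar} and Proposition \ref{prop:two},
$$
\MM_N(\al)\gtrsim b^\al(\tau b)^{-\nu/2}.
$$
The choice $b=\frac14N^{-1/3}$, $\tau\asymp1/b$ gives $N^{-\al/3}$. The choice $b=\frac14$, $\tau\asymp N^{1/(2\nu+4)}$ gives $N^{-\nu/(4\nu+8)}$.
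\end{proof}

Table \ref{tab:rates} summarizes the results. Each rate is the order of both $\EE_N(\al)$ and $\MM_N(\al)$.

\begin{table}[H]
\caption{}\label{tab:rates}
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l l}
filters & rate \\ \hline
Table \ref{tab:g}, $\al\ne1/2$ & $N^{-\min\{\al,1/2\}}$ \\
Table \ref{tab:g}, $\al=1/2$ & $N^{-1/2}\log\log N$ \\
worst $\nu$-admissible family & $N^{-\min\{\al/3,\,\nu/(4\nu+8)\}}$ \\ \hline
\end{tabular}
\end{table}

\section*{Lemmata}

For scalar functions the next lemma is known \cite{BS,AP10}. We need constants that do not depend on the number of components.

\begin{lem} \label{lem:comm}
Let $X,Y$ be bounded self-adjoint operators, and let $\|J\|\le1$ and $\|XJ-JY\|\le\delta$, with $\delta>0$. For $\varphi:\R\to\R^D$, put $\Delta(\varphi)=\|\varphi(X)J-J\varphi(Y)\|$. Then, with constants independent of $D$:
\begin{enumerate}
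\item[(a)] $\Delta(\varphi)\le C\delta\,\|\varphi\|_\infty^{1/2}\|\varphi''\|_\infty^{1/2}$, if $\varphi$ is bounded and $C^2$;
\item[(b)] $\Delta(\varphi)\le C_\theta\,\delta^\theta[\varphi]_\theta$, for $0<\theta<1$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) By rescaling, assume $\|\varphi\|_\infty=\|\varphi''\|_\infty=1$, so that $\|\varphi'\|_\infty\le3$. By norm approximation, assume that $X$ and $Y$ have finite spectra, and let $E_x$ be the eigenprojections of $X$.

The function $k_x(y)=(\varphi(x)-\varphi(y))/(x-y)$ and its derivative in $y$ are $O(\min\{1,|x-y|^{-1}\})$. So $k_x$ is bounded in the Sobolev space $H^1(\R;\R^D)$, uniformly in $x$.
Let $(e_p)$ be an orthonormal basis of $H^1(\R)$. The reproducing kernel of this space is $\frac12e^{-|x-y|}$, so $\sum_pe_p(y)^2=1/2$. Write $k_x=\sum_pc_p(x)e_p$, with $\sum_p\|c_p(x)\|^2\le C$.

With $Z=XJ-JY$, we have
$$
(\varphi(X)J-J\varphi(Y))u=\sum_x\sum_pc_p(x)\otimes E_xZe_p(Y)u .
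$$
By orthogonality in $x$ and the Cauchy--Schwarz inequality in $p$, the squared norm is at most
$$
C\sum_x\sum_p\|E_xZe_p(Y)u\|^2\le C\delta^2\sum_p\|e_p(Y)u\|^2=C\delta^2\|u\|^2/2 .
$$

(b) Let $[\varphi]_\theta=1$, and let $\varphi_s$ be the convolution of $\varphi$ with a smooth compactly supported mollifier of width $s$. Then
$$
\|\varphi-\varphi_s\|_\infty\le Cs^\theta,\qquad \|\varphi_s'\|_\infty\le Cs^{\theta-1},\qquad \|\varphi_s''\|_\infty\le Cs^{\theta-2}.
$$
So $\Delta(\varphi-\varphi_\delta)\le C\delta^\theta$, and (a) gives $\Delta(\varphi_s-\varphi_{2s})\le C\delta s^{\theta-1}$. Moreover $\Delta(\varphi_s)\to0$ as $s\to\infty$, because the oscillation of $\varphi_s$ on a bounded interval tends to zero. Sum over $s=2^p\delta$, $p\ge0$.
\end{proof}

\begin{lem}[\cite{KP}] \label{lem:tri}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] If $(P_k)_{k=1}^n$ and $(Q_l)_{l=1}^n$ are two families of mutually orthogonal projections, then $\|\sum_{l\le k}P_kBQ_l\|\le(2+\log_2n)\|B\|$ for every operator $B$.
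\item[(b)] There are a real orthogonal $n\times n$ matrix $U$ and a unit vector $h\in\R^n$ such that $\sum_k|\sum_{l\le k}U_{kl}h_l|^2\gtrsim\log^2n$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Halve the index set. The triangle splits into a rectangle, of norm at most $\|B\|$, and a direct sum of two smaller triangles. Iterate.

(b) The matrix with entries $1/(k-l)$ off the diagonal and zero on it has norm at most $\pi$. Its lower triangular part maps $h=n^{-1/2}(1,\dots,1)$ to a vector whose $k$-th entry is at least $n^{-1/2}\log k$. Every real contraction is a convex combination of orthogonal matrices, so one of these does as well, up to the factor $\pi$.
\end{proof}

\begin{lem}[{\cite[Section 2.4]{Tsy}}] \label{lem:test}
Let $\rho,\rho'$ be probability measures on a finite set, with $\sum_x(\sqrt{\rho(x)}-\sqrt{\rho'(x)})^2\le1/(4N)$. Then every event $E$ satisfies
$$
\rho^{\otimes N}(E)+\rho'^{\otimes N}(E^c)\ge1/2 .
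$$
\end{lem}

\begin{lem} \label{lem:smooth}
The filters in Table \ref{tab:g} are smooth.
\end{lem}
\begin{proof}
In all cases $G_0=0$. For $j\ge1$, the last column of the table gives $|(G_j^2)^{(r)}|\lesssim w_j^rG_j^2$ for $r=1,2$, with $w_j=1/\la$ in the first row and $w_j=j$ in the other two. By the chain rule, $|G_j^{(r)}|\lesssim w_j^rG_j$.
For the first row, \eqref{eq:smooth} now follows from \eqref{eq:G}. For the other two, use $G_{j+1}(\la)^2\le e^{-\gamma j\la}$, with $\gamma=1$ in the last row.
\end{proof}

\begin{lem} \label{lem:osc}
If $\eta>0$ is small enough in terms of $\nu$, the filters \eqref{eq:osc} are $\nu$-admissible.
\end{lem}
\begin{proof}
For odd $j$ we have $R_{j-1}\le F_j\le R_{j+1}$. So $F_j$ increases with $j$, vanishes at $0$, and satisfies $1-F_j(\la)\lesssim(1+j\la)^{-\nu}$.
For $\eta\le1$ and $j\ge1$, with constants depending only on $\nu$,
\begin{equation} \label{eq:q}
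q_j(\la)=\nu\eta\la\int_{j-1}^{j+1}(1+\eta s\la)^{-\nu-1}ds\asymp\eta\la(1+\eta j\la)^{-\nu-1}.
\end{equation}
Since $\chi_j'=(\nu+1)\eta j^2(1+\eta j\la)^\nu$, we get $q_j\chi_j'\le C_\nu\eta j$. Also $0\le R_j'\le\nu\eta j$. For odd $j$,
$$
F_j'=R_{j-1}'\cos^2\chi_j+R_{j+1}'\sin^2\chi_j+q_j\chi_j'\sin2\chi_j .
$$
Hence $|F_j'|\le(2\nu+C_\nu)\eta j\le j$ for all $j$, once $\eta$ is small.
\end{proof}

\end{document}
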